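# A coherent compensatory model for VaR and the exact price of subadditivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A compensatory model corrects the Value at Risk (VaR) forecast of one position until its violation frequency reaches the target $\alpha$. Risk is reported for many positions at once, however, and VaR is not subadditive. We ask whether one sequence of coherent risk measures can have violation frequency $\alpha$ for every position with a continuous law. For $\alpha\le 1/2$ we construct such a sequence, allowing dependent, nonstationary data and a misspecified distribution estimator. Each forecast is the worst loss over finitely many scenarios drawn from a compensated distribution. We then prove that this form is forced. Even for independent data with a known law, every convex solution behaves asymptotically as a worst case over a random number of independent scenarios. Finally, subadditivity alone forces the conditional violation probability to have worst-case variance at least $\alpha^2(1-\alpha)/(1+\alpha)$. The model attains this bound when $1/\alpha$ is an integer.

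## 1. Introduction

Two requirements are commonly placed on a risk forecast. It should be coherent, so that merging two positions does not increase their total capital (Artzner et al., 1999). It should also be verifiable from realized losses, most simply by counting violations (Christoffersen, 1998; Davis, 2016). VaR meets the second requirement and fails the first, already for portfolios of independent defaultable bonds (McNeil et al., 2015); see Chen et al. (2026) for recent results on this failure. Expected shortfall is coherent but has no fixed violation rate. The conflict has mostly been studied for a fixed law-invariant functional, where coherence and elicitability together leave only the expectiles (Weber, 2006; Ziegel, 2016).

Tian and Yang (2021) take a different view. They judge a sequence of forecasts by whether its violation frequency tends to $\alpha$. They enforce this by shifting a fitted quantile by a penalty $\kappa_\alpha(n)[\hat\alpha_{n-1}-\alpha]$, where $\hat\alpha_{n-1}$ is the past violation frequency. Under this criterion no individual forecast has to be the true quantile. Hence the failure of subadditivity for quantiles does not settle the following question.

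> Can forecasts be coherent on every day, and yet have violation frequency $\alpha$ for every position? If so, which forecasts do this, and what do they give up?

Existing feedback methods do not answer it. Those of Davis (2016), Gibbs and Candès (2021), Angelopoulos et al. (2023) and Liu et al. (2026) treat one scalar series. Applied to each position separately, they need not preserve subadditivity. Ding et al. (2025) preserve the ordering of several quantile levels of one series. Aichele et al. (2025) represent the estimators that are coherent functions of a sample, but their representation involves no condition on violations. One special case is classical: the largest of $m$ independent observations is exceeded by the next with probability $1/(m+1)$, and the conditional exceedance probability has a Beta law (Wilks, 1941). This maximum is coherent, and its expectation is the MINVAR measure of Cherny and Madan (2009).

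We answer the question in three parts.

1. **Existence.** We move the penalty from the quantile to the joint distribution and report a worst case over scenarios. For every position with a continuous law, all finite patterns of violations then have the frequencies of independent Bernoulli$(\alpha)$ trials (Theorems 2.1 and 2.2).
2. **Uniqueness.** Among convex risk measures, worst cases over independent scenarios are asymptotically the only solutions (Theorem 3.1). Neither law invariance nor the use of a sample is assumed.
3. **Price.** Under subadditivity alone, the Beta law gives a sharp lower bound for every convex measure of conditional miscalibration (Theorem 3.2 and Corollary 3.1). For 1% VaR, the smallest achievable worst-case standard deviation of the conditional violation probability is 0.99 percentage points.

To our knowledge these results are new. The construction uses the fixed-point idea of defensive forecasting (Vovk et al., 2005), which Farina and Perdomo (2026) apply to generative models and tests of finite-dimensional statistics. Its potential function is of the type used by Koolen and van Erven (2015). The closest predecessors of the uniqueness theorem that we know are Robbins (1944), on distribution-free tolerance limits, and Chambers (2009), on functionals that commute with increasing transformations. Both concern a single scalar variable and assume an invariance property. We assume only convex risk measures and a mean violation rate.

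Section 2 constructs the model. Section 3 proves uniqueness and the lower bound. Section 4 concludes.

## 2. Coherent Compensatory Model

Let $\mathcal X$ be a standard Borel space of market outcomes, with an atomless reference probability $\nu$. A *position* is a measurable function $Y:\mathcal X\to\mathbb R$, where $Y(x)$ is the loss in outcome $x$. It is *regular* if $\nu(Y=r)=0$ for every $r$.

A functional $\rho$ on positions is a *convex risk measure* if it is monotone and convex, $\rho(0)=0$, and $\rho(Y+c)=\rho(Y)+c$ for constants $c$. It is *coherent* if it is also positively homogeneous. It is then *subadditive*: $\rho(Y+Y')\le\rho(Y)+\rho(Y')$.

Let $\{X_n\}$ be an $\mathcal X$-valued time series, and let $\mathcal F_n$ be the information at the end of day $n$. Write $F_n$ for the law of $X_n$ given $\mathcal F_{n-1}$, and $\hat F_n$ for an $\mathcal F_{n-1}$-measurable estimator of it. The forecast $\rho_n$ may use $\mathcal F_{n-1}$ and fresh random draws. These draws are conditionally independent of $X_n$ given $\mathcal F_{n-1}$, and are included in $\mathcal F_n$. Put
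$$
h_n(Y)=\mathbf 1\{Y(X_n)>\rho_n(Y)\},\qquad 
\hat\alpha_n(Y)=\frac1n\sum_{t=1}^n h_t(Y),\qquad 
p_n(Y)=F_n\big(Y>\rho_n(Y)\big).
$$
Thus $p_n(Y)$ is the conditional violation probability.

In this section, $0<\alpha\le1/2$ and $F_n\ll\hat F_n\ll\nu$. Misspecification is measured by
$$
\Lambda_n=\sum_{t=1}^n\log\frac{dF_t}{d\hat F_t}(X_t),\qquad 
D_n=\sum_{t=1}^n\mathbb E\,\mathrm{KL}(F_t\|\hat F_t),
$$
where KL is relative entropy. The model uses neither quantity.

### 2.1. Listed positions

Fix a bounded random integer $M\ge1$ with $\mathbb E[1/(M+1)]=\alpha$. If $1/\alpha$ is an integer, take $M=1/\alpha-1$. Put $\Gamma(u)=\mathbb E u^M$, so that $\int_0^1\Gamma(u)\,du=\alpha$.

On day $n$ we choose a distribution $\mu_n$, draw an independent copy $M_n$ of $M$ and independent scenarios $\xi_{n,i}\sim\mu_n$, and report
$$
\rho_n(Y)=\max_{i\le M_n}Y(\xi_{n,i}).\tag{2.1}
$$
The same scenarios serve all positions, so every realization of $\rho_n$ is coherent.

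To define $\mu_n$, take a countable list of checks. Check $j$ consists of a regular position $Y_j$, a weight $\pi_j>0$, and $\mathcal F_{n-1}$-measurable indicators $\chi_{j,n}\in\{0,1\}$ that select the days on which it applies. The weights sum to one. For $\mu\ll\nu$, let
$$
v_j(\mu,x)=\Gamma\big(\mu(Y_j\le Y_j(x))\big).
$$
This is the probability that outcome $x$ causes a violation for $Y_j$ when the scenarios come from $\mu$. The probability integral transform gives
$$
\int v_j(\mu,x)\,\mu(dx)=\alpha.\tag{2.2}
$$

Fix $\beta>0$. Define the accumulated errors, the potential and the penalties by
$$
S_{j,n}=\sum_{t=1}^n\chi_{j,t}\big[v_j(\mu_t,X_t)-\alpha\big],\qquad
\Phi_n(s)=\int_{-1/2}^{1/2}e^{\theta s-\theta^2n}\,d\theta,
$$
$$
\lambda_{j,n}=\beta\,\pi_j\,\chi_{j,n}\,\Phi_{n-1}'(S_{j,n-1}).
$$
As in the scalar compensatory model, the penalty is an odd increasing function of the accumulated error. The compensated distribution is a solution of
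$$
\frac{d\mu_n}{d\hat F_n}=\frac{e^{g_n}}{\int e^{g_n}\,d\hat F_n},\qquad 
g_n(x)=\sum_j\lambda_{j,n}\big[v_j(\mu_n,x)-\alpha\big].\tag{2.3}
$$
When $Y_j$ has had too many violations, its term moves mass towards outcomes in which $Y_j$ is large.

**Lemma 2.1.** *Equation (2.3) has an $\mathcal F_{n-1}$-measurable solution.*

**Proof.** Since $|S_{j,n-1}|\le n$, we have $\sum_j|\lambda_{j,n}|\le c:=\beta e^{n/2}$. The function $U_j(x)=\hat F_n(Y_j\le Y_j(x))$ is uniformly distributed under $\hat F_n$.

Let $\mathcal K$ be the set of sequences $f=(f_j)$ of $e^c$-Lipschitz maps $[0,1]\to[0,1]$. With the product of the uniform topologies, it is convex, compact and metrizable. Let $\mu_f$ have $\hat F_n$-density proportional to $\exp\sum_j\lambda_{j,n}\Gamma(f_j(U_j))$. This density is at most $e^c$, so
$$
(\mathcal Tf)_j(u)=\mu_f(U_j\le u)
$$
defines a map $\mathcal T:\mathcal K\to\mathcal K$. It is continuous, because convergence in $\mathcal K$ gives uniform convergence of the exponent. The Schauder–Tychonoff theorem provides a fixed point $f$.

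For every $x$, the sets $\{Y_j\le Y_j(x)\}\subset\{U_j\le U_j(x)\}$ have the same $\hat F_n$-measure. Hence $f_j(U_j(x))=\mu_f(Y_j\le Y_j(x))$, and $\mu_f$ solves (2.3).

Finally, the distance from $f$ to $\mathcal Tf$ is continuous in $f$ and measurable in the past. By the measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19), such a function on a compact metric space has a measurable minimizer. $\square$

**Theorem 2.1.** *The model (2.1)–(2.3) has the following properties.*

*(i) On every path, its cumulative logarithmic score is at most $\beta$ worse than that of the estimator:*
$$
\sum_{t=1}^n\log\frac{d\mu_t}{d\hat F_t}(X_t)\ge-\beta .
$$

*(ii) With probability at least $1-2\delta$, for all $j$ and $n$,*
$$
\Big|\frac1n\sum_{t=1}^n\chi_{j,t}\big[h_t(Y_j)-\alpha\big]\Big|
\le\sqrt{\frac4n\log\frac{2\sqrt n\,[\beta+\Lambda_n+\log(1/\delta)]}{\beta\pi_j}}
+\sqrt{\frac1{2n}\log\frac{4n^2}{\delta\pi_j}} .
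$$

*(iii) For every regular $Y$, listed or not, the variables $\tilde p_t(Y)=\mu_t(Y>\rho_t(Y))$ are independent, with $P(\tilde p_t(Y)>u)=\Gamma(1-u)$, and*
$$
\frac1n\sum_{t=1}^n\mathbb E\,|p_t(Y)-\tilde p_t(Y)|\le\sqrt{\frac{\beta+D_n}{2n}} .
$$

**Proof.** Let $k_t=\mathrm{KL}(\mu_t\|\hat F_t)\ge0$. By (2.2), $\int g_t\,d\mu_t=0$. Integrating the logarithm of (2.3) against $\mu_t$ gives $k_t=-\log\int e^{g_t}d\hat F_t$. Thus
$$
\log\frac{d\mu_t}{d\hat F_t}=g_t+k_t .
$$
For $|x|\le1$ and $|\theta|\le1/2$ we have $e^{\theta x-\theta^2}\le1+\theta x$, and therefore
$$
\Phi_t(s+x)\le\Phi_{t-1}(s)+x\,\Phi'_{t-1}(s).
$$
So $W_t=\beta\sum_j\pi_j\Phi_t(S_{j,t})$ satisfies $W_0=\beta$ and $W_t\le W_{t-1}+g_t(X_t)$. Summing over $t$ yields
$$
W_n+\sum_{t=1}^nk_t\le\beta+\sum_{t=1}^n\log\frac{d\mu_t}{d\hat F_t}(X_t)=\beta+\Lambda_n+\log R_n,\tag{2.4}
$$
where
$$
R_n=\prod_{t=1}^n\frac{d\mu_t/d\hat F_t}{dF_t/d\hat F_t}(X_t).
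$$
The left side of (2.4) is nonnegative, which proves (i).

The process $R_n$ is a nonnegative supermartingale starting at one. By Ville's inequality, $\sup_nR_n\le1/\delta$ with probability at least $1-\delta$. For $|s|\le n$, completing the square gives
$$
\Phi_n(s)\ge e^{s^2/(4n)}\int_0^1e^{-nx^2}dx\ge\frac{e^{s^2/(4n)}}{2\sqrt n}.
$$
Since $W_n\ge\beta\pi_j\Phi_n(S_{j,n})$, inequality (2.4) bounds $|S_{j,n}|/n$ by the first term in (ii).

Given $\mathcal F_{t-1}$ and $X_t$, the variable $h_t(Y_j)$ is Bernoulli with mean $v_j(\mu_t,X_t)$. By the Azuma–Hoeffding inequality, the absolute value of $n^{-1}\sum_{t\le n}\chi_{j,t}[h_t(Y_j)-v_j(\mu_t,X_t)]$ exceeds the second term in (ii) with probability at most $\delta\pi_j/(2n^2)$. These probabilities sum to less than $\delta$, which proves (ii).

Given $\mathcal F_{t-1}$, the variable $\tilde p_t(Y)$ is the minimum of $M_t$ independent uniform variables. This gives its law and the independence. The function $\log(d\mu_t/d\hat F_t)$ has a deterministic bound, so we may take expectations in (i) to obtain
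$$
\sum_{t=1}^n\mathbb E\,\mathrm{KL}(F_t\|\mu_t)\le D_n+\beta .
$$
Pinsker's inequality gives $|p_t(Y)-\tilde p_t(Y)|^2\le\mathrm{KL}(F_t\|\mu_t)/2$, and (iii) follows from Jensen's inequality. $\square$

**Remark 2.1.** No loss is assumed to be bounded. For the listed checks, the coverage error tends to zero almost surely whenever $\log(1+\Lambda_n^+)=o(n)$ almost surely.

### 2.2. All positions

One list is enough for all positions. Convergence in $\nu$-probability is separable and metrizable, so the regular positions have a countable dense subset $\mathcal Y_0$. For each $Y\in\mathcal Y_0$ and each finite binary word $w$, include a check on the days immediately preceded by the pattern $w$ in the violations of $Y$. The empty word selects every day.

**Theorem 2.2.** *Use this list, and suppose that almost surely*
$$
\limsup_{n\to\infty}\frac{\Lambda_n}{n}<\infty,\qquad
\lim_{C\to\infty}\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\int\Big(\frac{d\hat F_t}{d\nu}-C\Big)^+d\nu=0.\tag{2.5}
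$$
*Then, for every regular position $Y$, almost surely, each binary word with $k$ ones and $l$ zeros occurs in $\{h_n(Y)\}$ with limiting frequency $\alpha^k(1-\alpha)^l$. In particular, $\hat\alpha_n(Y)\to\alpha$ almost surely.*

**Proof.** For a position in $\mathcal Y_0$, Theorem 2.1(ii) shows that the count of the word $w1$ up to day $n$ is $\alpha$ times the count of $w$, plus $o(n)$. Induction on the length of $w$ proves the assertion for these positions.

Next we show that sets of small $\nu$-measure are rarely visited. Put $\bar\Lambda=(\limsup_n\Lambda_n/n)^+$ and
$$
\Delta(\eta)=\inf_{C\in\mathbb N}\Big[C\eta+\limsup_n\frac1n\sum_{t=1}^n\int\Big(\frac{d\hat F_t}{d\nu}-C\Big)^+d\nu\Big],\qquad
\epsilon(\eta)=\inf_{b\in\mathbb N}\frac{\bar\Lambda+e^b\Delta(\eta)}{b},
$$
where $\mathbb N=\{1,2,\dots\}$. By (2.5), both tend to zero almost surely as $\eta\downarrow0$.

Let $A_t$ be sets determined by $\mathcal F_{t-1}$ and the scenarios of day $t$, with $\nu(A_t)\le\eta$. Then $\limsup_n n^{-1}\sum_{t\le n}\hat F_t(A_t)\le\Delta(\eta)$. Since
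$$
\log\int e^{b\mathbf 1_{A_t}}\,d\hat F_t\le e^b\hat F_t(A_t),\tag{2.6}
$$
the process
$$
\exp\Big(\sum_{t=1}^n\big[b\mathbf 1\{X_t\in A_t\}-e^b\hat F_t(A_t)\big]-\Lambda_n\Big)
$$
is a nonnegative supermartingale, and so is almost surely bounded. Hence the days with $X_t\in A_t$ have upper density at most $\epsilon(\eta)$.

For a fixed set $A$ with $\nu(A)\le\eta$, the entropy inequality and (2.6) give $b\mu_t(A)\le k_t+e^b\hat F_t(A)$. By (2.4), $\limsup_n n^{-1}\sum_{t\le n}k_t\le\bar\Lambda$. Therefore $\limsup_n n^{-1}\sum_{t\le n}\mu_t(A)\le\epsilon(\eta)$. By the strong law for bounded martingale differences, the days on which some scenario lies in $A$ have upper density at most $\mathbb E[M]\,\epsilon(\eta)$.

Now let $Y$ be regular. Choose $\zeta>0$ with $\sup_r\nu(|Y-r|\le2\zeta)\le\eta$. Then choose $Y'\in\mathcal Y_0$ such that $A=\{|Y-Y'|>\zeta\}$ has $\nu(A)\le\eta$. If neither $X_t$ nor a scenario of day $t$ lies in $A$, the numbers $Y(X_t)-\rho_t(Y)$ and $Y'(X_t)-\rho_t(Y')$ differ by at most $2\zeta$. In that case $h_t(Y)=h_t(Y')$, unless $X_t$ lies in $A_t=\{|Y-\rho_t(Y)|\le2\zeta\}$.

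The two violation sequences therefore differ on a set of upper density at most $(2+\mathbb E[M])\epsilon(\eta)$. Asymptotically, their frequencies of a word differ by at most its length times this number. Letting $\eta\downarrow0$ along a sequence completes the proof. $\square$

**Remark 2.2.** Condition (2.5) allows the estimator to be permanently wrong. It holds for $\hat F_n=\nu$ and any process whose conditional $\nu$-densities are uniformly bounded. By the ergodic theorem, it also holds if $(X_n,F_n,\hat F_n)$ is stationary and $\mathbb E\,\mathrm{KL}(F_1\|\hat F_1)<\infty$. Taking words of length two, the violation frequencies after a violation and after a non-violation both tend to $\alpha$. These are the two quantities compared by the independence test of Christoffersen (1998).

## 3. Uniqueness and the Price of Subadditivity

We now consider the most favourable case, in which $F_n=\nu$ for all $n$ and the forecaster knows $\nu$. Let $0<\alpha<1$. Forecasts need only be defined on bounded positions. We call them *valid* if
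$$
\mathbb E\,\hat\alpha_n(Y)=\frac1n\sum_{t=1}^n\mathbb E\,p_t(Y)\longrightarrow\alpha
\quad\text{for every bounded regular }Y.\tag{3.1}
$$
This is weaker than almost sure convergence of $\hat\alpha_n(Y)$.

The number $p_t(Y)=\nu(Y>\rho_t(Y))$ is the forecast expressed on the probability scale. It determines the set of violating outcomes up to a null set.

### 3.1. Convex risk measures: uniqueness

For a random $M\in\{1,2,\dots,\infty\}$ and independent $\xi_1,\xi_2,\ldots\sim\nu$, independent of $M$, write
$$
p^M(Y)=\nu\Big(Y>\sup_{i\le M}Y(\xi_i)\Big).
$$

**Theorem 3.1.** *Let $\{\rho_n\}$ be a valid sequence of convex risk measures. Then $\alpha\le1/2$. Moreover, every subsequence of the integers has a further subsequence, and an associated $M$ with $\mathbb E[1/(M+1)]=\alpha$, along which*
$$
\frac1n\sum_{t=1}^n\mathrm{Law}\big(p_t(Y_1),\dots,p_t(Y_j)\big)\ \Longrightarrow\ \mathrm{Law}\big(p^M(Y_1),\dots,p^M(Y_j)\big)
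$$
*for all $j$ and all bounded regular $Y_1,\dots,Y_j$. Conversely, every such $M$ arises from a valid coherent sequence.*

**Proof.** For the converse, use independent copies of $Y\mapsto\sup_{i\le M}Y(\xi_i)$. We prove the direct statement in five steps.

*Step 1: reduction to one random risk measure.* The set $\mathcal R$ of convex risk measures is closed in $\prod_Y[\inf Y,\sup Y]$, and hence is compact. Every continuous function $f$ on $\mathcal R$ is a uniform limit of polynomials in finitely many coordinates. Thus $f\mapsto n^{-1}\sum_{t\le n}\mathbb Ef(\rho_t)$ defines a Radon probability $Q_n$ on $\mathcal R$. The set of Radon probabilities is weak-* compact.

For regular $Y$, the function $p(Y)=\nu(Y>\rho(Y))$ is continuous in $\rho$. So every cluster point $Q$ of $\{Q_n\}$ satisfies
$$
\mathbb E_Q\,p(Y)=\alpha\quad\text{for every bounded regular }Y.\tag{3.2}
$$
We will show that under (3.2), $p$ has the finite-dimensional laws of some $p^M$. This suffices. Indeed, the law of one variable $p^M(Y_0)$ determines the law of $M$, since $P(p^M(Y_0)>u)=\mathbb E(1-u)^M$ for $0<u<1$. Along a subsequence on which the $Q_n$-law of $p(Y_0)$ converges, all cluster points therefore have the same $M$.

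*Step 2: the risk measure acts as a maximum.* By convexity, $\rho(kY)/k$ increases with $k$. Its limit $\rho'(Y)$ defines a coherent risk measure. For $k\ge1$ we have $p(kY)\le p(Y)$, and by (3.2) the two sides agree almost surely. Hence $p(Y)=\nu(Y>\rho'(Y))$ almost surely. We may thus assume that $\rho$ is coherent.

Apply $\rho$ to the inequality $e^{kY}\ge e^{kr}[1+k(Y-r)]$ with $r=\rho(Y)$. This gives $\rho(e^{kY})\ge e^{k\rho(Y)}$, so $p(e^{kY})\le p(Y)$. Again (3.2) forces equality almost surely, for all $k\in\mathbb N$.

Call a measurable set $A$ *ignored* if $\rho(\mathbf 1_A)=0$. Measurable subsets and finite unions of ignored sets are ignored, and $\mathcal X$ is not. Put
$$
\rho^*(Y)=\inf\{r:\{Y>r\}\text{ is ignored}\}.
$$
If $r>\rho^*(Y)$, then $\rho(e^{kY})\le e^{kr}$. If $r<\rho^*(Y)$, then $\rho(e^{kY})\ge e^{kr}\rho(\mathbf 1_{\{Y>r\}})$, and the last factor is positive. Hence $k^{-1}\log\rho(e^{kY})\to\rho^*(Y)$. For each bounded regular $Y$ we conclude that
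$$
p(Y)=\nu\big(Y>\rho^*(Y)\big)\quad Q\text{-almost surely}.\tag{3.3}
$$

*Step 3: symmetry between sets of equal measure.* Let $G(A)=Q(A\text{ is ignored})$, which decreases as $A$ grows. A *chain* is an increasing family of measurable sets $(A_u)$, indexed by an interval, with $\nu(A_u)=u$. Since $\nu$ is atomless, there is a chain between any two nested sets.

For a chain indexed by $[0,1]$, let $U(x)=\inf\{u\in\mathbb Q\cap[0,1]:x\in A_u\}$, with $\inf\emptyset=1$. Then $\{U<u\}\subset A_u\subset\{U\le u\}$, so $U$ is uniform. By (3.3), $p(-U)$ almost surely equals $\tau=\sup\{u:\{U<u\}\text{ is ignored}\}$. Also $Q(\tau>u)\le G(A_u)\le Q(\tau\ge u)$. Thus (3.2) gives
$$
\int_0^1G(A_u)\,du=\alpha\quad\text{for every chain indexed by }[0,1].\tag{3.4}
$$

Define $\Theta(A)=\int_0^{\nu(A)}G(A_u)\,du$ along a chain from $\emptyset$ to $A$. Appending a fixed chain from $A$ to $\mathcal X$ and using (3.4) shows that the choice of chain does not matter. For $A\subset A'$, the difference $\Theta(A')-\Theta(A)$ is the integral of $G$ along any chain between them. In particular it lies in $[0,\nu(A'\setminus A)]$, so null sets do not affect $\Theta$.

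Suppose that $\nu(A)=\nu(A')$ and $c=\nu(A\setminus A')>0$. Take chains $(C_s)$ in $A\setminus A'$ and $(C'_t)$ in $A'\setminus A$, both indexed by $[0,c]$. The function
$$
f(s,t)=\Theta\big((A\cap A')\cup C_s\cup C'_t\big)
$$
is Lipschitz. Both of its weak partial derivatives equal $G((A\cap A')\cup C_s\cup C'_t)$. Hence $f$ is constant on each segment where $s+t$ is constant, and $\Theta(A)=f(c,0)=f(0,c)=\Theta(A')$.

It follows that $\Theta(A)=\psi(\nu(A))$ for some function $\psi$. This function is concave, because $G$ decreases along a chain. Taking a chain through $A$ gives
$$
\psi'_+(\nu(A))\le G(A)\le\psi'_-(\nu(A)),\qquad 0<\nu(A)<1.\tag{3.5}
$$

*Step 4: the number of scenarios.* Let $\gamma=\psi'_+$. Take disjoint sets $A,C_1,\dots,C_k$ with $\nu(A)=u>0$, $\nu(C_i)=\delta$ and $u+k\delta<1$. Consider the event that $A$ is ignored and no $C_i$ is. By inclusion–exclusion and (3.5), its probability is
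$$
\sum_{i=0}^k(-1)^i\binom ki\gamma(u+i\delta),
$$
provided that $\psi$ is differentiable at these $k+1$ points. For fixed $\delta$ this excludes only countably many $u$. Since $\gamma$ is right-continuous, the sum is nonnegative for every admissible $u$.

Thus $x\mapsto\gamma(1-x)$ has nonnegative forward differences of all orders $k\ge0$ on $(0,1)$. It is monotone and midpoint convex, hence continuous, and it extends continuously to $0$. Bernstein's theorem states that such a function is the sum of a power series with nonnegative coefficients (Feller, 1971, Section VII.2). Hence
$$
\gamma(1-x)=\sum_{m\ge0}c_mx^m,\qquad c_m\ge0,\qquad\sum_{m}c_m\le1,
$$
and equality holds throughout (3.5).

Partition $\mathcal X$ into $k$ sets of measure $1/k$. At most one of their complements is ignored, since any two complements cover $\mathcal X$. So $k\gamma(1-1/k)\le1$, which gives $c_0=0$. Let $P(M=m)=c_m$, with the remaining mass at $\infty$. Then
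$$
G(A)=\mathbb E\,(1-\nu(A))^M\quad\text{whenever }\nu(A)>0,\tag{3.6}
$$
where the case $\nu(A)=1$ follows by monotonicity. By (3.4), $\alpha=\mathbb E[1/(M+1)]\le1/2$.

*Step 5: joint laws.* Given $u_i\in(0,1)$, let $r_i=\min\{r:\nu(Y_i>r)=u_i\}$. By (3.3), the event $\{p(Y_i)>u_i\text{ for all }i\}$ agrees almost surely with $\{\rho^*(Y_i)<r_i\text{ for all }i\}$. The latter is the increasing union, as $\varepsilon\downarrow0$, of the events that $\bigcup_i\{Y_i>r_i-\varepsilon\}$ is ignored. By (3.6), its probability is
$$
\mathbb E\big[\nu(Y_i<r_i\text{ for all }i)^M\big]=P\big(p^M(Y_i)>u_i\text{ for all }i\big).
$$
These probabilities, taken over all subfamilies of positions, determine the joint law. $\square$

**Remark 3.1.** Suppose that $\rho_n(Y)\ge\int Y\,d\nu$ for all $n$ and $Y$. This condition is closed, so under $Q$ no set of positive measure is ignored, and (3.4) would give $\alpha=0$. Consequently, expected shortfall or a coherent expectile under $\nu$ cannot be made valid by any feedback rule that adjusts a level common to all positions.

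### 3.2. Subadditive forecasts: the sharp lower bound

One might hope for better forecasts after dropping monotonicity, as the normal VaR formula does, or after dropping homogeneity or cash additivity. We show that this does not help.

For $0<b<1$, let $B_b$ have the Beta$(1,1/b-1)$ law. Then
$$
\mathbb EB_b=b,\qquad \mathbb E(B_b-u)^+=b(1-u)^{1/b},\qquad \mathrm{Var}\,B_b=b^2\,\frac{1-b}{1+b}.\tag{3.7}
$$

Consider $d$ bonds with independent losses $L=(L_1,\dots,L_d)$. Each bond defaults with probability $q$. Its loss is uniform on $[1,2]$ in case of default and is zero otherwise. A portfolio is a vector $y\in\mathbb N^d$ of holdings, with loss $y\cdot L$. For a random function $\rho:\mathbb N^d\to\mathbb R$ independent of $L$, put
$$
p(y)=P\big(y\cdot L>\rho(y)\mid\rho\big).
$$
This covers a sequence of forecasts, by letting $\rho$ be the forecast of a uniformly chosen day.

**Theorem 3.2.** *Let $0<3q<\alpha<1$ and $\varepsilon>0$. Let $\varphi$ be nondecreasing, convex and Lipschitz on $[0,1]$. For every sufficiently large $d$, there is a finite set $\mathcal P\subset\mathbb N^d$ with the following property. If $\rho$ is any random subadditive function with $\mathbb E\,p(y)\ge\alpha$ for all $y\in\mathcal P$, then*
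$$
\max_{y\in\mathcal P}\mathbb E\,\varphi(p(y))\ge\mathbb E\,\varphi(B_{\alpha-3q})-\varepsilon .
$$

The idea is to count the holdings that exceed the reported capital. When two suitable portfolios are merged, subadditivity makes these counts add up. The distribution of the count must then be at least as spread out as a geometric distribution.

**Proof.** Choose $\eta\in(0,1)$ with $\eta\,\mathrm{Lip}(\varphi)<\varepsilon$. Put $r=1-q$ and $u_k=1-r^k$. Choose integers $K$, $d$ and $z$, in this order, with
$$
r^K\le\min(q,\eta),\qquad d\ge2K^2/\eta,\qquad z\ge\max(5,\,4d/\eta).
$$

*Step 1: portfolios with separated scales.* For a $d$-element set $I\subset\mathbb N$, define a random portfolio $y_I$, independent of $\rho$, as follows. Assign the elements of $I$ to the bonds by a uniformly random bijection. Then, independently for each bond, draw its holding uniformly from the integers in $[z^s,2z^s)$, where $s$ is its assigned element.

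Write $y_{(1)}\ge\dots\ge y_{(d)}$ for the ordered holdings of $y$. Put
$$
V(y)=\#\{i:y_i>\rho(y)\},\qquad H_I(k)=P\big(V(y_I)\ge k+2\mid\rho\big),\quad 0\le k<2K.
$$

Let $y$ be a possible value of $y_I$, and write $V=V(y)$. A default among the $V$ largest holdings causes a violation, so $p(y)\ge u_V$. If $V<d$, then $z\ge5$ gives
$$
2\sum_{i\ge V+2}y_{(i)}\le y_{(V+1)}\le\rho(y).
$$
A violation then requires a default among the $V+1$ largest holdings, so $p(y)\le u_{V+1}$. With $V'=(V-1)^+$, and using $u_K\ge1-q$ when $V'\ge K$, we obtain in all cases
$$
u_{V'\wedge2K}\le p(y)\le u_{V'\wedge K}+2q .
$$

For $H\in[0,1]^{2K}$, define the affine functions
$$
a(H)=\sum_{l=0}^{K-1}qr^lH(l),\qquad
\Psi_\varphi(H)=\varphi(0)+\sum_{l=0}^{2K-1}\big[\varphi(u_{l+1})-\varphi(u_l)\big]H(l).
$$
Since $u_{l+1}-u_l=qr^l$ and $H_I(l)=P(V'>l\mid\rho)$, we have
$$
\mathbb E\,a(H_I)\ge\mathbb E\,p(y_I)-2q,\qquad 
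\mathbb E\,\Psi_\varphi(H_I)\le\mathbb E\,\varphi(p(y_I)).\tag{3.8}
$$

*Step 2: merging two portfolios.* Let $0\le k,l<K$. Split $I$ into its $k+1$ largest elements $I^+$ and the remainder $I^-$. Let $J$ be a $d$-element set lying strictly between $I^-$ and $I^+$. We claim that, for every realization of $\rho$,
$$
\binom{d}{k+1}^{-1}\sum_{\substack{J'\subset J\\ |J'|=d-k-1}}H_{J'\cup I^+}(k+l)\ \ge\ H_I(k)\,H_J(l)-\eta .\tag{3.9}
$$

Fix $\rho$, and take $y=y_I$ and $y'=y_J$ independent. Let $A$ index the $k+1$ largest holdings of $y$, and let $A'$ index the $l+1$ largest holdings of $y'$. These sets intersect with probability at most $K^2/d\le\eta/2$. If $V(y)\ge k+2$ and $V(y')\ge l+2$, subadditivity gives
$$
\rho(y+y')<y_{(k+2)}+y'_{(l+2)}\le2y'_{(l+2)}\le y'_{(l+1)}.
$$
Every holding of $y+y'$ indexed by $A\cup A'$ is at least $y'_{(l+1)}$. Therefore
$$
P\big(V(y+y')\ge k+l+2\mid\rho\big)\ge H_I(k)H_J(l)-\eta/2 .
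$$

Now compare $y+y'$ with the coordinatewise maximum $y\vee y'$. Condition on the two bijections and on the smaller summand in each coordinate. The larger summands remain independent. Each is uniform on the integers of some $[z^s,2z^s)$, and adding the smaller one shifts it by less than $2z^{s-1}$. So the laws of $y+y'$ and $y\vee y'$ are within total variation distance $2d/z\le\eta/2$.

The exponents of $y\vee y'$ form the set $J'\cup I^+$, where $J'$ is a uniformly random $(d-k-1)$-element subset of $J$. Given $J'$, their assignment to the bonds is uniform by symmetry. Thus $y\vee y'$ has the conditional law of $y_{J'\cup I^+}$, and (3.9) follows.

*Step 3: removing the dependence on the scales.* Let $\mathcal P_R$ be the finite set of possible values of the portfolios $y_I$ with $I\subset\{1,\dots,R\}$. Suppose that the assertion fails for every $\mathcal P_R$, and choose a counterexample for each $R$.

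The corresponding random arrays $(H_I(k))_{I,k}$ take values in a countable product of unit intervals, so a subsequence converges in law. Each inequality (3.9) defines a closed set. Hence the limiting array satisfies all of them almost surely. By (3.8), it also satisfies, for every $I$,
$$
\mathbb E\,a(H_I)\ge\alpha-2q,\qquad 
\mathbb E\,\Psi_\varphi(H_I)\le\mathbb E\,\varphi(B_{\alpha-3q})-\varepsilon .\tag{3.10}
$$
From now on we work with this array.

Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. The $[0,1]$-valued random variables form a weakly compact subset of $L^2$. We can therefore define the iterated weak limits
$$
H(k)=\lim_{s_1\to\mathcal U}\cdots\lim_{s_d\to\mathcal U}H_{\{s_1<\dots<s_d\}}(k),
$$
where the limit in $s_d$ is taken first. Since $a$ and $\Psi_\varphi$ are affine, (3.10) holds with $H$ in place of $H_I$.

Write $I\cup J=\{t_1<\dots<t_{2d}\}$ in (3.9). Multiply (3.9) by a bounded random variable $Z\ge0$ and take expectations. Then take the $\mathcal U$-limits in $t_{2d},\dots,t_1$, in this order. Each term on the left involves a fixed subtuple of $d$ variables, so its expectation tends to $\mathbb E[ZH(k+l)]$.

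On the right, $I$ and $J$ are disjoint, so each variable occurs in only one of the two factors. While its limit is taken, $Z$ times the other factor is a fixed element of $L^2$, and the limit passes inside the expectation. The right side thus tends to $\mathbb E[Z(H(k)H(l)-\eta)]$. Since $Z$ is arbitrary, almost surely
$$
H(k+l)\ge H(k)H(l)-\eta,\qquad 0\le k,l<K.\tag{3.11}
$$

*Step 4: comparison with the Beta law.* Fix a realization satisfying (3.11). Write $a=a(H)$ and $b=a-q$. Let $T(u)=\Psi_{(\cdot-u)^+}(H)$, which is nonnegative and nonincreasing in $u$. For $0\le u<1$, let $\Pi(b,u)=b(1-u)^{1/b}$ if $b>0$, and $\Pi(b,u)=0$ otherwise. We claim that
$$
T(u)\ge\Pi(b,u)-\eta,\qquad 0\le u<1.\tag{3.12}
$$

We may assume that $b>0$. For $k<K$, inequality (3.11) gives
$$
T(u_k)=\sum_{l=k}^{2K-1}qr^lH(l)\ge\sum_{l=0}^{K-1}qr^{k+l}H(k+l)\ge a\,r^kH(k)-\eta .
$$
Consequently,
$$
T(u_k)-T(u_{k+1})=qr^kH(k)\le\frac qa\,\big[T(u_k)+\eta\big].
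$$
Since $T(0)\ge a$, induction yields $T(u_k)+\eta\ge a(1-q/a)^k$ for $k\le K$. Moreover,
$$
1-q/a=(1+q/b)^{-1}\ge e^{-q/b}\ge r^{1/b}.
$$
So for $k<K$ and $u_k\le u\le u_{k+1}$,
$$
T(u)+\eta\ge a(1-q/a)^{k+1}\ge b\,r^{k/b}\ge\Pi(b,u).
$$
For $u\ge u_K$ we have $\Pi(b,u)\le r^K\le\eta$. This proves (3.12).

The function $\Pi(\cdot,u)$ is convex and nondecreasing, and $\mathbb Eb\ge\alpha-3q$ by (3.10). Jensen's inequality and (3.7) give
$$
\mathbb E\,T(u)\ge\mathbb E(B_{\alpha-3q}-u)^+-\eta .
$$
Finally, $\varphi(x)=\varphi(0)+\int(x-u)^+\,\omega(du)$ for a nonnegative measure $\omega$ on $[0,1)$ of mass at most $\mathrm{Lip}(\varphi)$. Integrating against $\omega$ gives
$$
\mathbb E\,\Psi_\varphi(H)\ge\mathbb E\,\varphi(B_{\alpha-3q})-\eta\,\mathrm{Lip}(\varphi),
$$
which contradicts (3.10). $\square$

**Remark 3.2.** Inequality (3.11) is an approximate form of the "new worse than used" property. Step 4 adapts the classical comparison of such laws with the exponential law (Barlow and Proschan, 1975). Step 3 is in the spirit of the theory of spreadable arrays (Kallenberg, 2005).

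**Corollary 3.1.** *Let $F_n=\nu$ for all $n$. For every valid sequence of subadditive forecasts and every continuous convex $\varphi$ on $[0,1]$,*
$$
\sup_Y\ \limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\,\varphi(p_t(Y))\ \ge\ \mathbb E\,\varphi(B_\alpha),\tag{3.13}
$$
*where the supremum is over bounded regular positions. In particular,*
$$
\sup_Y\ \limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\,[p_t(Y)-\alpha]^2\ \ge\ \alpha^2\,\frac{1-\alpha}{1+\alpha}.
$$
*If $1/\alpha$ is an integer, the model of Theorem 2.2 attains equality for all $\varphi$ simultaneously, with any estimator satisfying (2.5) and $D_n=o(n)$.*

**Proof.** By uniform approximation, we may assume that $\varphi$ is Lipschitz. By (3.1), adding a linear function to $\varphi$ changes both sides of (3.13) equally. So we may also assume that $\varphi$ is nondecreasing.

Fix $0<q<\alpha/5$ and $\varepsilon>0$. Apply Theorem 3.2 at level $\alpha-2q$, with $d$ so large that $(1-q)^d\le q$. The atomless space $(\mathcal X,\nu)$ carries a bounded vector $L'$ having the law of $L$ given $L\ne0$. This law is within total variation distance $q$ of the law of $L$. Each $y\cdot L'$ is a bounded regular position, and $y\mapsto\rho_t(y\cdot L')$ is subadditive.

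Choose $t$ uniformly from $\{1,\dots,n\}$. By (3.1) and the finiteness of $\mathcal P$, the hypothesis of Theorem 3.2 holds for all large $n$. Hence some $y\in\mathcal P$ satisfies, for infinitely many $n$,
$$
\frac1n\sum_{t=1}^n\mathbb E\,\varphi\big(p_t(y\cdot L')\big)\ge\mathbb E\,\varphi(B_{\alpha-5q})-\varepsilon-q\,\mathrm{Lip}(\varphi).
$$
Letting $q,\varepsilon\downarrow0$ proves (3.13).

If $M=1/\alpha-1$, then $\tilde p_t(Y)$ has the law of $B_\alpha$. Theorem 2.2 gives validity, and Theorem 2.1(iii) with the uniform continuity of $\varphi$ gives equality. $\square$

**Remark 3.3.** The true VaR has $p_t(Y)=\alpha$ for every regular $Y$, so the variance in Corollary 3.1 is due entirely to subadditivity. At levels 1%, 2.5% and 5%, the optimal forecasts use 99, 39 and 19 scenarios. The corresponding standard deviations are 0.99, 2.44 and 4.76 percentage points.

**Remark 3.4.** The results of this section extend to dependent series if positions may be rebalanced. Suppose that each $F_n$ is atomless. Embedding $\mathcal X$ in $\mathbb R$ and taking the conditional distribution function gives predictable maps $U_n:\mathcal X\to[0,1]$ such that $U_n(X_n)$ is uniform given the past. If the backtest includes the positions $Y\circ U_n$, then Theorem 3.1 and the lower bound (3.13) apply to $Y\mapsto\rho_n(Y\circ U_n)$.

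## 4. Conclusion

Coherence is compatible with violation frequency $\alpha$ for every regular position exactly when $\alpha\le1/2$. A penalty applied to the joint scenario distribution achieves both, and also gives every violation pattern its correct long-run frequency. Asymptotically, all convex solutions are worst cases over independent scenarios. What subadditive forecasts must give up is calibration conditional on the reported value. The Beta law measures this loss exactly at the usual VaR levels.

Two quantitative questions remain open. The portfolios in Theorem 3.2 have holdings of very different sizes, and the compactness argument gives no bound on how many are needed. It would be useful to know the price under position limits. Also, Lemma 2.1 gives existence without a running time, so efficient computation of (2.3) requires further work.
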